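\documentclass[DIV=14,letterpaper]{scrartcl}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{\hspace{6mm}Theorem}[section]
\newtheorem{pro}{\hspace{6mm}Proposition}[section]
\newtheorem{lem}{\hspace{6mm}Lemma}[section]

\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tn}[1]{|\!|\!| #1 |\!|\!|}
\newcommand{\zz}{\mathsf{z}}

\title{Worst-case complexity of deterministic matrix-free solution of symmetric saddle point systems with inexact block preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\textbf{Abstract.}
We determine how fast a symmetric saddle point system can be solved when its positive definite leading block and its Schur complement are both preconditioned inexactly, with known spectral bounds of ratios $\kappa_A,\kappa_S>1$.
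We admit every deterministic method that accesses the blocks and the two preconditioners through matrix-vector products, the total number of which is bounded independently of the dimension. No linearity, stationarity, or Krylov structure is assumed.
Let $\rho_A$ and $\rho_S$ be the Chebyshev factors of $\kappa_A$ and $\kappa_S$, and let $\rho_*$ be the positive root of $\rho^2=(1-\rho_A)\rho_S\,\rho+\rho_A$.
In exact arithmetic, the smallest worst-case relative error in the energy norms after $m$ applications of the leading block preconditioner lies between $\rho_*^{m+1}$ and $12\kappa_A\kappa_S\,\rho_*^{m-1}$.
The factor $\rho_*$ is attained by Chebyshev iteration with a scaled block triangular preconditioner.
We also find the optimal factor for every fixed number of inner iterations, and we show that every method of this class built on the block diagonal preconditioner has a strictly larger worst-case factor.
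If one eigenvalue of the preconditioned Schur complement may be as small as $\delta$, as happens when the pressure is pinned, the optimal cost of a fixed, sufficiently small error is $\log(1/\delta)$ times an explicit constant, up to a bounded term.
The results are applied to the weak Galerkin approximation of Stokes flow.

\section{Introduction}
\label{SEC:intro}

We study the saddle point system
\begin{equation}
\label{SPP}
\mathcal{A}\begin{bmatrix}\V{u}\\ \V{p}\end{bmatrix}=\begin{bmatrix}\V{f}\\ \V{g}\end{bmatrix},
\qquad
\mathcal{A}=\begin{bmatrix}A&B^T\\ B&-D\end{bmatrix},
\end{equation}
where $A$ and the Schur complement $S=D+BA^{-1}B^T$ are symmetric and positive definite (SPD) and $D$ is symmetric and positive semi-definite. As in Stokes flow, we call $\V{u}\in\R^{N_u}$ the velocity and $\V{p}\in\R^{N_p}$ the pressure. Two SPD preconditioners $\hat A$ and $\hat S$ are given, and they satisfy
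\begin{equation}
\label{class}
\alpha\hat A\le A\le\kappa_A\,\alpha\hat A,
\qquad
\sigma\hat S\le S\le\kappa_S\,\sigma\hat S
\end{equation}
with known numbers $\alpha,\sigma>0$ and $\kappa_A,\kappa_S>1$. Typically $\hat A^{-1}$ is a multigrid cycle or an incomplete factorization, and its applications dominate the cost.

Many solvers have been assembled from these ingredients; see the review \cite{BGL}. They include inexact Uzawa and inner--outer iterations \cite{ElmanGolub,BPV}, MINRES with a block diagonal preconditioner, and Krylov methods with block triangular preconditioners, among them the method of Bramble and Pasciak \cite{BP,GLR}. Their convergence estimates have been refined and compared in \cite{Zulehner,PRR,Notay}. Such estimates do not tell whether a better solver remains to be found. For a single SPD system that question is settled: no deterministic matrix-free method improves the Chebyshev factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ in the worst case \cite{NY,Nemirovsky}.

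Our starting point is the work of Huang and Wang \cite{HW} on the weak Galerkin (WG) approximation of Stokes flow with a pinned pressure. Assuming exact solves with $A$, they bound the residuals of MINRES and GMRES with block diagonal and block triangular preconditioners. Their bounds favor the triangular preconditioner by a factor of two in the iteration count (compare \cite{FRSW}), and they contain a logarithmic delay caused by one small eigenvalue. The authors note that $A$ can be approximated in practice. Three questions follow. What is the best convergence factor when $A$ is approximated, and does it pay to solve with $A$ accurately? Is the triangular preconditioner better than \emph{every} use of the diagonal one? Can any method avoid the logarithmic delay?

In this work we answer these questions, in the worst-case sense, for all deterministic matrix-free methods. Put
\begin{equation}
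\label{R-def}
\rho_A=\frac{\sqrt{\kappa_A}-1}{\sqrt{\kappa_A}+1},\qquad
\rho_S=\frac{\sqrt{\kappa_S}-1}{\sqrt{\kappa_S}+1},\qquad
R(a)=\frac{(1-a)\rho_S+\sqrt{(1-a)^2\rho_S^2+4a}}{2}.
\end{equation}
Theorem~\ref{thm:main} shows that the optimal factor per application of $\hat A^{-1}$ is $\rho_*=R(\rho_A)$. With $j$ applications of $\hat A^{-1}$ per outer step, the optimal factor per outer step is $R(\rho_A^j)$. It follows that inner iterations lose efficiency for every $j\ge2$, and that block diagonal preconditioning is strictly slower than block triangular preconditioning (Proposition~\ref{pro:diag}). Theorem~\ref{thm:outlier} gives the exact leading term of the delay caused by a small eigenvalue.

The contribution lies mainly in the lower bounds. The upper bound in Theorem~\ref{thm:main} rests on the symmetrization of \cite{BP} and on eigenvalue estimates of the type found in \cite{Zulehner,Notay}. The function $R$ also occurs, with Richardson factors in place of Chebyshev factors, in the upper bound of \cite{BPV} for the inexact Uzawa method. The closest lower bounds that we know of come from optimization \cite{OuyangXu,Salim,KB,LiGrigas}. They give the order of magnitude of the cost in terms of the spectra of $A$ and $B$, up to constant factors, and so do not identify a convergence factor. Optimal factors of time-invariant gradient methods have been obtained by analytic interpolation \cite{UPS}. We too use Blaschke products, but we choose their zeros one at a time in response to the method, which is what allows the method to be adaptive and nonlinear. Building the problem while the method runs is the resisting oracle idea of \cite{NY}; see also \cite{KL} for adversarial variable preconditioners.

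The paper has the following plan. Section~\ref{SEC:setting} defines the class of methods, and Section~\ref{SEC:upper} proves the upper bound. Worst-case systems are constructed in Section~\ref{SEC:adversary}. Sections~\ref{SEC:optimal} and \ref{SEC:outlier} contain the two main theorems. Section~\ref{SEC:WG} returns to Stokes flow, and Section~\ref{SEC:conclusions} lists conclusions and open questions. Appendix~\ref{appendix} supplies a lemma from linear algebra.

\section{Matrix-free methods and their worst-case error}
\label{SEC:setting}

A \emph{problem} consists of $A,B,D,\hat A,\hat S$ and $(\V{f},\V{g})\ne0$. The class of all problems of all dimensions that satisfy \eqref{class} is denoted by $\mathcal{C}$. Since the preconditioners can be rescaled, we may give $\alpha$ and $\sigma$ any convenient values.

A \emph{call} is the product of one of the six matrices $A$, $B$, $B^T$, $D$, $\hat A^{-1}$, $\hat S^{-1}$ with a vector. A \emph{method} receives $\V{f}$ and $\V{g}$, makes calls, and returns a pair $(\tilde{\V{u}},\tilde{\V{p}})$. The choice of each call, its argument, and the returned pair are arbitrary functions of $\V{f}$, $\V{g}$, and the previous answers. Arithmetic is exact and free. We require only that the total number of calls be bounded by some $L$, which may depend on the method but not on the problem. Without this requirement, a method could read the matrices column by column.

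An \emph{outer step} is a maximal group of calls to $\hat S^{-1}$ with no call to $\hat A^{-1}$ between them. A method is of \emph{type} $(m,n)$ if it makes at most $m$ calls to $\hat A^{-1}$ and at most $n$ outer steps. In particular, a method with $m$ calls to $\hat A^{-1}$ and $n$ calls to $\hat S^{-1}$ is of type $(m,n)$. With the norm $\tn{(\V{u},\V{p})}=\max\{\|\V{u}\|_A,\|\V{p}\|_S\}$, define
\[
E(m,n)=\inf_{\text{methods of type }(m,n)}\ \sup_{\mathcal{C}}\ \frac{\tn{(\V{u}-\tilde{\V{u}},\V{p}-\tilde{\V{p}})}}{\tn{(\V{u},\V{p})}},
\qquad E(m)=E(m,m+1).
\]
There can never be more than $m+1$ outer steps. Thus $E(m)$ is the optimal error when only the calls to $\hat A^{-1}$ are charged.

We will use the function
\[
\varphi(t)=\frac{t+\rho_S}{1+\rho_S t},\qquad 0\le t\le1 .
\]
It is increasing, with $\varphi(t)\ge t$ and $\varphi(1)=1$. For $0<a<1$, the number $R(a)$ belongs to $(a,1)$ and is the unique solution there of
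\begin{equation}
\label{R-fix}
R=\varphi(a/R).
\end{equation}

\begin{lem}
\label{lem:phi}
If $t_1,\dots,t_n\in(0,1]$ have geometric mean $\bar t$, then $\prod_i\varphi(t_i)\ge\varphi(\bar t)^n$. Moreover, $R(a^j)>R(a)^j$ for $0<a<1$ and all real $j>1$.
\end{lem}

\begin{proof}
The second derivative of $y\mapsto\log\varphi(e^y)$ at $t=e^y<1$ is
\[
\rho_St\,\big[(t+\rho_S)^{-2}-(1+\rho_St)^{-2}\big]>0.
\]
Jensen's inequality gives the first claim. As the function vanishes at $y=0$, we also get $\varphi(t^j)>\varphi(t)^j$ for $0<t<1$. Taking $t=a/R(a)$ shows that the decreasing function $r\mapsto\varphi(a^j/r)-r$ is positive at $r=R(a)^j$. Its zero $R(a^j)$ is therefore larger.
\end{proof}

\section{Convergence of Chebyshev iteration with block triangular preconditioning}
\label{SEC:upper}

In this section we put $s=\sqrt{\kappa_S}$ and scale the preconditioners so that
\begin{equation}
\label{scaling}
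\hat A\le A\le\kappa_A\hat A,\qquad s^{-1}\hat S\le S\le s\hat S .
\end{equation}
Let
\[
\mathcal{P}=\begin{bmatrix}\hat A&0\\ B&-\hat S\end{bmatrix},\qquad
\mathcal{K}=\mathcal{P}^{-1}\mathcal{A},\qquad
\mathcal{M}=\begin{bmatrix}A-\hat A&0\\0&\hat S\end{bmatrix},
\]
and let $x$ be the larger root of
\begin{equation}
\label{x-def}
x^2-\sqrt{\kappa_A}\,(1+s)\,x+s=0 .
\end{equation}
The left-hand side is negative at $s$ and at $\sqrt{\kappa_A}$, so $x$ exceeds both numbers. From \eqref{x-def} we obtain $\rho_A=\frac{x-1}{x+1}\cdot\frac{x-s}{x+s}$. Since $\varphi\big(\frac{x-s}{x+s}\big)=\frac{x-1}{x+1}$, equation \eqref{R-fix} yields
\[
\frac{x-1}{x+1}=R(\rho_A)=\rho_* .
\]

\begin{lem}
\label{lem:eig}
Assume \eqref{scaling} and $\hat A<A$. Then $\mathcal{K}$ is self-adjoint in the inner product defined by $\mathcal{M}$, and its eigenvalues lie in $[\sqrt{\kappa_A}/x,\ \sqrt{\kappa_A}\,x]$.
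\end{lem}

\begin{proof}
The matrix
\[
\mathcal{M}\mathcal{K}=\begin{bmatrix}A\hat A^{-1}A-A&(A-\hat A)\hat A^{-1}B^T\\ B\hat A^{-1}(A-\hat A)&B\hat A^{-1}B^T+D\end{bmatrix}
\]
is symmetric, which is the first claim. The stated interval contains $[1,\kappa_A]$. Consider an eigenvalue $\lambda\notin[1,\kappa_A]$. The pressure part $\V{q}$ of its eigenvector is nonzero, and elimination of the velocity part gives
\[
\lambda\,\V{q}^T\hat S\V{q}=\V{q}^TD\V{q}+(1-\lambda)\,\V{q}^TB(A-\lambda\hat A)^{-1}B^T\V{q}.
\]
Diagonalizing $A$ and $\hat A$ simultaneously, we see that $(1-\lambda)(A-\lambda\hat A)^{-1}$ lies between $A^{-1}$ and $cA^{-1}$, where $c=(1-\lambda)/(1-\lambda/\kappa_A)>0$. Hence $\lambda\,\V{q}^T\hat S\V{q}$ lies between $\V{q}^TS\V{q}$ and $c\,\V{q}^TS\V{q}$, and so $\lambda>0$. If $\lambda<1$, then $c<1$ and $\lambda/c\ge1/s$. If $\lambda>\kappa_A$, then $c>1$ and $\lambda/c\le s$. The function
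\[
\lambda\mapsto\frac{\lambda}{c}=\frac{\lambda}{\kappa_A}+\Big(1-\frac1{\kappa_A}\Big)\frac{\lambda}{1-\lambda}
\]
increases on $(0,1)$ and on $(\kappa_A,\infty)$. By \eqref{x-def}, it equals $1/s$ at $\sqrt{\kappa_A}/x$ and $s$ at $\sqrt{\kappa_A}\,x$.
\end{proof}

The matrix $\mathcal{M}$ can be singular under \eqref{scaling}. We deal with this by one extra factor $I-\mathcal{K}$, the device used in \cite[Lemma A.1]{HW} for $\hat A=A$.

\begin{pro}
\label{pro:upper}
For all integers $j,n\ge1$, there is a method with $jn$ calls to $\hat A^{-1}$ and $n$ calls to $\hat S^{-1}$ whose relative error on $\mathcal{C}$ is at most $12\kappa_A\kappa_S\,R(\rho_A^j)^{n-1}$.
\end{pro}

\begin{proof}
Let first $j=1$. Let $\pi$ be the Chebyshev polynomial of degree $n-1$ for the interval in Lemma~\ref{lem:eig}, with $\pi(0)=1$. Its modulus on the interval is at most $2\rho_*^{n-1}$. Starting from zero, $n$ applications of $\mathcal{P}^{-1}$ produce an approximation with error $(I-\mathcal{K})\pi(\mathcal{K})\V{e}$, where $\V{e}=(\V{u},\V{p})$. We may assume $\hat A<A$, because we can replace $\hat A$ by $(1-t)\hat A+tA/\kappa_A$ and let $t\to0$. Then
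\[
\|\pi(\mathcal{K})\V{e}\|_{\mathcal{M}}\le2\rho_*^{n-1}\sqrt{1+s}\;\tn{\V{e}} .
\]
For any $\V{y}=(\V{v},\V{q})$, the components of $(I-\mathcal{K})\V{y}$ are
\[
\V{v}'=-\hat A^{-1}\big((A-\hat A)\V{v}+B^T\V{q}\big),\qquad
\V{q}'=\V{q}+\hat S^{-1}(B\V{v}'-D\V{q}).
\]
From \eqref{scaling}, $BA^{-1}B^T\le S$, and $D\le S$, we get
\[
\|\V{v}'\|_A\le\kappa_A\big(\|\V{v}\|_{A-\hat A}+\|\V{q}\|_S\big)\le\kappa_A\sqrt{1+s}\,\|\V{y}\|_{\mathcal{M}},
\qquad
\|\V{q}'\|_S\le(1+s)\|\V{q}\|_S+s\|\V{v}'\|_A .
\]
Thus $\tn{(I-\mathcal{K})\V{y}}\le3s\kappa_A\sqrt{1+s}\,\|\V{y}\|_{\mathcal{M}}$. The claim follows because $6s(1+s)\le12\kappa_S$.

For general $j$, let $X_j$ be the approximation of $A^{-1}$ given by $j$ steps of Chebyshev iteration preconditioned with $\hat A$. It is symmetric, it costs $j$ calls to $\hat A^{-1}$, and
\begin{equation}
\label{Xj}
(1-\eta_j)A^{-1}\le X_j\le(1+\eta_j)A^{-1},\qquad\eta_j=\frac{2\rho_A^j}{1+\rho_A^{2j}} .
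\end{equation}
The ratio $(1+\eta_j)/(1-\eta_j)$ is at most $\kappa_A$ and has the Chebyshev factor $\rho_A^j$. Apply the first part with a multiple of $X_j$ in place of $\hat A^{-1}$.
\end{proof}

\section{Construction of worst-case systems}
\label{SEC:adversary}

The construction takes place in a Hilbert space in which $A$ and $B$ act as the identity and the exact solution is a pair of orthonormal vectors $e_1,e_2$. The operator standing for $\hat A^{-1}$ is fixed so that each call reduces the area spanned by $e_1$ and $e_2$, modulo the computed velocities, by the factor $\rho_A$ at best. The operator standing for $\hat S^{-1}$ is built as the method runs. It never produces a new direction, and it turns progress by a factor $t$ towards $e_2$ into progress by only $\varphi(t)$ in the pressure. Balancing the two effects gives \eqref{R-fix}.

Let $H$ be the Hilbert space of power series in $z$ with square summable real coefficients. Let $\zz$ be multiplication by $z$ and $\zz^*$ its adjoint. We recall some elementary facts; see, e.g., \cite{GMR}. For $-1<a<1$, multiplication by $b_a(z)=(z-a)/(1-az)$ is an isometry of $H$, and $H\ominus b_aH$ is spanned by $1/(1-az)$. For $\theta=b_{a_1}\cdots b_{a_k}$, the space $K_\theta=H\ominus\theta H$ consists of the rational functions with denominator $\prod_i(1-a_iz)$ and numerator of degree less than $k$. It is invariant under $\zz^*$ and has the orthonormal basis
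\begin{equation}
\label{TM}
b_{a_1}\cdots b_{a_{i-1}}\,\frac{\sqrt{1-a_i^2}}{1-a_iz},\qquad i=1,\dots,k .
\end{equation}
If no $a_i$ vanishes, then
\begin{equation}
\label{K-facts}
\dist(1,K_\theta)=|\theta(0)|,\qquad\zz K_\theta\subset K_{z\theta}=K_\theta+\R1 .
\end{equation}
If a real $\zeta\ne\pm1$ is not a pole of $\theta$, the squares of the functions \eqref{TM} at $\zeta$ have the telescoping sum $(1-\theta(\zeta)^2)/(1-\zeta^2)$. This is the squared norm of evaluation at $\zeta$ on $K_\theta$. Since $\theta(1/\rho)=1/\theta(\rho)$, it follows for $0<\rho<1$ with $\theta(\rho)\ne0$ that
\begin{equation}
\label{eval}
\sup_{h\in K_{z\theta},\ \|h\|=1}h(1/\rho)^2=\frac{\theta(\rho)^{-2}-\rho^2}{1-\rho^2}.
\end{equation}

\subsection{The preconditioner for the leading block}

Let $\mathbb{H}=H^J$ for an integer $J\ge2$. Denote the constant coordinate vectors by $e_1,\dots,e_J$, and put $E_j=\operatorname{span}\{e_1,\dots,e_j\}$. Define, componentwise,
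\[
X=\big[(I-\rho_A\zz^*)(I-\rho_A\zz)\big]^{-1}.
\]
This operator is self-adjoint with spectrum in $[(1+\rho_A)^{-2},(1-\rho_A)^{-2}]$, an interval of ratio $\kappa_A$.

We say that $V\subset\mathbb{H}$ has \emph{order $k$ in $j$ components} if $V=\mathbb{H}\ominus\Theta\mathbb{H}$, where $\Theta$ is a product of $k$ matrix functions $I-\Pi+b_{\rho_A}\Pi$ and each $\Pi$ is the orthogonal projection onto a line in $E_j$. Such a $V$ has dimension $k$, and its elements vanish in the components beyond the $j$th. The \emph{volume modulo $V$} of a list of vectors is the square root of the Gram determinant of their projections onto $V^\perp$.

\begin{lem}
\label{lem:X}
Let $V$ have order $k$ in $j$ components. Then the volume of $e_1,\dots,e_j$ modulo $V$ is $\rho_A^k$. For every $r\in V+E_j$, there is a space $V'\supset V$ of order $k$ or $k+1$ in $j$ components that contains $Xr$.
\end{lem}

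\begin{proof}
We can assume $J=j$. Multiplication by $\Theta$ is an isometry, and the projection of a constant vector $c$ onto $\Theta\mathbb{H}$ is $\Theta\,\Theta(0)^Tc$. The Gram matrix in question is therefore $\Theta(0)\Theta(0)^T$, and $|\det\Theta(0)|=\rho_A^k$.

Let $v=Xr$. Since $r\perp z\Theta\mathbb{H}$, we have for all $h\in\mathbb{H}$
\[
0=\langle X^{-1}v,z\Theta h\rangle=\langle v,(z-\rho_A)(1-\rho_Az)\Theta h\rangle .
\]
Multiplication by $1-\rho_Az$ is invertible, so $v\perp b_{\rho_A}\Theta\mathbb{H}$. The projection of $v$ onto $\Theta\mathbb{H}$ is thus $\Theta c/(1-\rho_Az)$ for a constant vector $c$. If $c=0$, take $V'=V$. Otherwise, multiply $\Theta$ on the right by the factor for which $\Pi$ projects onto $\R c$.
\end{proof}

\subsection{The preconditioner for the Schur complement}

Let $\tau=(\tau_1,\dots,\tau_k)$ range over the finite sequences in $(0,1)$, including the empty one. A \emph{pressure model} is a bounded, self-adjoint, positive definite operator $Y$ on $H$, together with subspaces $T_\tau\subset H$ whose dimension is the length of $\tau$. Writing
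\[
Q_\tau=YT_\tau,\qquad d_T(\tau)=\dist(1,T_\tau),\qquad d_Q(\tau)=\dist(1,Q_\tau),
\]
we require the following for every $\tau$.
\begin{itemize}
\item[(M1)] $T_\tau\subset T_{(\tau,t)}$ for $0<t<1$.
\item[(M2)] $1\notin T_\tau$ and $T_\tau+\R1=Q_\tau+\R1$.
\item[(M3)] For $d=d_T$ and $d=d_Q$, the number $d(\tau,t)$ depends continuously on $t$, is less than $d(\tau)$, and tends to $d(\tau)$ as $t\to1$. Moreover, $d_T(\tau,t)\to0$ as $t\to0$.
\end{itemize}

\begin{lem}
\label{lem:model1}
There is a pressure model such that the spectrum of $Y$ lies in $[(1+\rho_S)^{-2},(1-\rho_S)^{-2}]$ and
\[
d_T(\tau)\le\prod_i\tau_i,\qquad d_Q(\tau)=\prod_i\varphi(\tau_i).
\]
\end{lem}

\begin{proof}
Write $\rho=\rho_S$ and take
\[
Y=\big[(I-\rho\zz)(I-\rho\zz^*)\big]^{-1},\qquad\theta=\prod_ib_{\varphi(\tau_i)},\qquad T_\tau=(1-\rho z)K_\theta .
\]
Property (M1) is clear. The operator $I-\rho\zz^*$ maps $K_\theta$ onto itself, so $Q_\tau=K_\theta$, and \eqref{K-facts} gives the formula for $d_Q$. The space $T_\tau$ is the kernel of evaluation at $1/\rho$ on $K_{z\theta}$, which proves (M2). Finally, $|\theta(\rho)|=\prod_i\tau_i=:P$, and \eqref{eval} gives
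\[
d_T(\tau)=P\,\Big(\frac{1-\rho^2}{1-\rho^2P^2}\Big)^{1/2}\le P .
\]
The two formulas imply (M3).
\end{proof}

Fix a pressure model. We now transplant it to the subspaces of $\mathbb{H}$ that a method produces. A \emph{chart} consists of a finite-dimensional subspace $T\subset\mathbb{H}$, a sequence $\tau$, and a linear isometry $\iota:T+\R e_2\to H\oplus\ell^2$ such that
\[
\iota e_2=1,\qquad\iota T=T_\tau\oplus O\quad\text{for some subspace }O\subset\ell^2 .
\]
By (M2), the map $Y_T=\iota^{-1}(Y\oplus I)\iota$ is defined on $T$. Its range $Q=\iota^{-1}(Q_\tau\oplus O)$ satisfies
\begin{equation}
\label{chart}
Q+\R e_2=T+\R e_2,\qquad\dist(e_2,T)=d_T(\tau),\qquad\dist(e_2,Q)=d_Q(\tau).
\end{equation}
A \emph{step} is the passage to a new chart in which $T$ and $O$ are enlarged, $\iota$ is extended, and at most one entry is appended to $\tau$. A step does not change the values of $Y_T$ on the old space $T$.

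\begin{lem}
\label{lem:chart}
Let a chart and a number $t_0\in(0,1)$ be given.
\begin{itemize}
\item[(a)] Every finite-dimensional $T'\supset T$ with $e_2\notin T'$ can be reached in one step. If $\dist(e_2,T')$ is sufficiently close to $\dist(e_2,T)$, the new entry, if any, can be taken larger than $t_0$.
\item[(b)] Let $y\notin T+\R e_2$. If $\dist(e_2,Q+\R y)$ is sufficiently close to $\dist(e_2,Q)$, there is a step that replaces $Q$ by $Q+\R y$ and whose new entry, if any, is larger than $t_0$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $O'$ consist of the vectors in $T'\ominus T$ that are orthogonal to $e_2$. Map $O'$ isometrically into $\ell^2\ominus O$. If $O'=T'\ominus T$, we are done. Otherwise $T'=T\oplus O'\oplus\R\nu$ with a unit vector $\nu$, and $0<\dist(e_2,T')<d_T(\tau)$. By (M3), there is a $t$ with $d_T(\tau,t)=\dist(e_2,T')$, and $t>t_0$ is possible if the two distances are close. Let $\nu'$ be a unit vector in $T_{(\tau,t)}\ominus T_\tau$. Then
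\[
\langle\nu,e_2\rangle^2=d_T(\tau)^2-d_T(\tau,t)^2=\langle\nu',1\rangle^2 .
\]
Choose the sign of $\nu'$ so that $\langle\nu,e_2\rangle=\langle\nu',1\rangle$, and set $\iota\nu=\nu'$. All inner products are preserved.

(b) Repeat this argument with $Q$, $Q+\R y$, and $d_Q$ in place of $T$, $T'$, and $d_T$. The extended isometry maps $Q+\R y$ onto a space $Q_{\tau'}\oplus O''$. By (M2), its range contains $T_{\tau'}\oplus O''$, and we take the preimage of this space as the new $T$.
\end{proof}

\subsection{The response to an arbitrary method}

\begin{pro}
\label{pro:adv}
Let a pressure model, a number $\gamma\in(0,1)$, and a method of type $(m,n)$ with at most $L$ calls be given. Let $N_u\ge N_p\ge2L+4$. Then there are a sequence $\tau$ and a problem of these dimensions, with $D=0$ and $\|\V{u}\|_A=\|\V{p}\|_S=1$, that have the following properties.
\begin{itemize}
\item[(i)] The eigenvalues of $\hat A^{-1}A$ lie in $[(1+\rho_A)^{-2},(1-\rho_A)^{-2}]$. The matrix $\hat S^{-1}S$ is similar to the direct sum of an identity matrix and the compression of $Y$ to $T_\tau+\R1$.
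\item[(ii)] After at most $n$ entries are removed from $\tau$, the product of the remaining entries is at least $\gamma$.
\item[(iii)] The output of the method satisfies
\[
\min\{1,\|\V{u}-\tilde{\V{u}}\|_A\}\;d_T(\tau)\ge\gamma\rho_A^m,\qquad\|\V{p}-\tilde{\V{p}}\|_S\ge d_Q(\tau).
\]
\end{itemize}
\end{pro}

\begin{proof}
Put $J=L+4$ and $\gamma_0=\gamma^{1/(L+2)}$. We run the method on any nonzero $\V{f}$ and $\V{g}$, answer its calls, and define the matrices at the end.

\emph{The data.} At each moment we hold the following objects.
\begin{itemize}
\item An integer $j\ge2$ and a space $V$ in $j$ components, whose order is at most the number of calls to $\hat A^{-1}$ made so far. We write $W=V+E_j$.
\item Vectors $\xi_3,\dots,\xi_j$ with $\xi_i-e_i\in V+E_{i-1}$ and $\|\xi_i\|\le1/\gamma_0$. We write $\Xi$ for their span and $U=V+\Xi+\R e_1$, so that $W=U+\R e_2$.
\item A chart with $\Xi\subset T\subset U$. By \eqref{chart}, $Q\subset W$.
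\item Four injective linear maps. The maps $F_1$ and $F_2$ are defined on subspaces of $\R^{N_u}$ and take values in $V+\Xi$ and $W$, respectively. The maps $F_3$ and $F_4$ are defined on subspaces of $\R^{N_p}$ and take values in $Q$ and $U$, respectively. On their domains,
\begin{equation}
\label{pairing}
\langle F_1\V{x},F_2\V{x}'\rangle=\V{x}^T\V{x}',\qquad\langle F_3\V{y},F_4\V{y}'\rangle=\V{y}^T\V{y}' .
\end{equation}
\end{itemize}
The four maps interpret velocities, velocity residuals, pressures, and pressure residuals. We call $F_1,F_2$ \emph{partners}, and likewise $F_3,F_4$. Initially $j=2$, $V=T=\{0\}$, $\tau$ is empty, and the only assigned values are
\[
F_2\V{f}=e_1+e_2,\qquad F_4\V{g}=e_1 .
\]

Modulo $V$, the list $e_1,e_2,\xi_3,\dots,\xi_j$ arises from $e_1,\dots,e_j$ by a unit triangular transformation. Its volume modulo $V$ is therefore at least $\rho_A^m$ by Lemma~\ref{lem:X}. We compute this volume by orthogonalizing in the order $\xi_3,\dots,\xi_j,e_1,e_2$. Since $j-2\le L+2$, we obtain
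\begin{equation}
\label{volume}
\dist(e_1,V+\Xi)\,\dist(e_2,U)\ge\gamma\rho_A^m .
\end{equation}
In particular, $e_2\notin U$ at all times.

\emph{New arguments.} Suppose that $F_i\V{x}$ is needed and $\V{x}$ lies outside the domain of $F_i$. The partner of $F_i$ is injective and has its range in $W$. Hence there is a $w\in W$ such that the assignment $\V{x}\mapsto w$ is consistent with \eqref{pairing}. We set
\[
F_i\V{x}=y:=w+\Lambda e_{j+1}
\]
with a large number $\Lambda$. Since $e_{j+1}\perp W$, this preserves \eqref{pairing} and injectivity. As $\Lambda\to\infty$, the distances from $e_2$ to $T+\R y$ and $Q+\R y$ tend to its distances to $T$ and $Q$.

If $i\ne3$, we put $\xi_{j+1}=y/\Lambda$ and pass to $T+\R y$ by Lemma~\ref{lem:chart}(a).

If $i=3$, we pass to $Q+\R y$ by Lemma~\ref{lem:chart}(b), with a new entry (if any) that tends to $1$ as $\Lambda\to\infty$. The space $T$ becomes $T\oplus\R\nu$ for a unit vector $\nu\in T+\R e_2+\R y$, and $\langle\nu,e_2\rangle\to0$ by (M3). As $\nu\perp T$, the projection of $\nu$ onto $T+\R e_2$ tends to zero. Hence $|\langle\nu,e_{j+1}\rangle|\to1$. We put $\xi_{j+1}=\nu/\langle\nu,e_{j+1}\rangle$, which belongs to $e_{j+1}+W$.

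In both cases, we fix $\Lambda$ so large that $\|\xi_{j+1}\|\le1/\gamma_0$ and the new entry of $\tau$, if any, is at least $\gamma_0$. Then we increase $j$ by one. All requirements on the data are again met. We call this a \emph{free step}. Note that it enlarges $T$ and $U$ by the same vector.

\emph{Answers.} A call to $D$ is answered by zero. For any other call with argument $\V{x}$, we make a free step if necessary and form the vector $h$ in the following table.
\[
\begin{array}{l|ccccc}
\text{call} & A & B & B^T & \hat A^{-1} & \hat S^{-1}\\ \hline
h & F_1\V{x} & F_1\V{x} & F_3\V{x} & XF_2\V{x} & Y_TF_4\V{x}\\
\text{map for the answer} & F_2 & F_4 & F_2 & F_1 & F_3
\end{array}
\]
For a call to $\hat A^{-1}$, we enlarge $V$ by Lemma~\ref{lem:X} so that $h\in V$. For a call to $\hat S^{-1}$, we first enlarge $T$ to $U$ by Lemma~\ref{lem:chart}(a). After that, $T=U$ remains true until the next call to $\hat A^{-1}$. Each outer step therefore contributes at most one entry to $\tau$, apart from free steps.

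In every case, $h$ lies in the target space of the map $F_i$ in the last row. If $h$ is in the range of $F_i$, we answer $F_i^{-1}h$. If not, we answer with a vector $\V{x}'$ outside the domain of $F_i$ for which $F_i\V{x}':=h$ is consistent with \eqref{pairing}. Such a vector exists: the consistent vectors form an affine space whose codimension is the dimension of the partner's domain, and the two domains have total dimension at most $2L+1<N_p$.

When the method stops, we define $F_1\tilde{\V{u}}$ and $F_3\tilde{\V{p}}$, by free steps if necessary. There have been at most $L+2$ free steps in all, which proves (ii).

\emph{The matrices.} We have $\dim W\le J+m'\le2L+4$, where $m'\le L$ is the order of $V$. Choose subspaces $\mathbb{H}\supset\mathbb{H}_u\supset\mathbb{H}_p\supset W$ of dimensions $N_u$ and $N_p$. By Lemma~\ref{lem:witt}, there are isomorphisms $F:\R^{N_u}\to\mathbb{H}_u$ and $G:\R^{N_p}\to\mathbb{H}_p$ such that $F$, $F^{-*}$, $G$, $G^{-*}$ extend $F_1$, $F_2$, $F_3$, $F_4$, respectively. Here $F^{-*}=(F^*)^{-1}$.

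Let $\Pi_p$ be the orthogonal projection of $\mathbb{H}_u$ onto $\mathbb{H}_p$, and let $X_u$ be the compression of $X$ to $\mathbb{H}_u$. Define $Y_p$ on $T+\R e_2$ as the compression of $Y\oplus I$ to the range of $\iota$, transported by $\iota$. On the orthogonal complement in $\mathbb{H}_p$, let $Y_p$ be the identity. Then $Y_p=Y_T$ on $T$. Set
\[
A=F^*F,\qquad B=G^*\Pi_pF,\qquad D=0,\qquad\hat A^{-1}=F^{-1}X_uF^{-*},\qquad\hat S^{-1}=G^{-1}Y_pG^{-*}.
\]
Then $S=G^*G$, and (i) holds. All vectors in the table lie in $W$, so these matrices reproduce all our answers. Being deterministic, the method returns $(\tilde{\V{u}},\tilde{\V{p}})$ for this problem. The exact solution is $\V{u}=F^{-1}e_1$, $\V{p}=G^{-1}e_2$. Therefore
\[
\|\V{u}-\tilde{\V{u}}\|_A=\|e_1-F_1\tilde{\V{u}}\|\ge\dist(e_1,V+\Xi),\qquad
\|\V{p}-\tilde{\V{p}}\|_S=\|e_2-F_3\tilde{\V{p}}\|\ge\dist(e_2,Q).
\]
Together with \eqref{chart}, \eqref{volume}, and $T\subset U$, this proves (iii).
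\end{proof}

\section{Optimal convergence factors}
\label{SEC:optimal}

\begin{thm}
\label{thm:main}
Let $\kappa_A,\kappa_S>1$. For all integers $m,n,j\ge1$,
\begin{equation}
\label{main-1}
E(m,n)\ge R(\rho_A^{m/n})^n,\qquad R(\rho_A^j)^n\le E(jn,n)\le12\kappa_A\kappa_S\,R(\rho_A^j)^{n-1}.
\end{equation}
In particular, with $\rho_*=R(\rho_A)$,
\begin{equation}
\label{main-2}
\rho_*^{m+1}\le E(m)\le12\kappa_A\kappa_S\,\rho_*^{m-1}.
\end{equation}
For a method with at most $L$ calls, the lower bounds already hold over the problems with $D=0$ and any fixed dimensions $N_u\ge N_p\ge2L+4$.
\end{thm}

\begin{proof}
Scale the preconditioners so that $\alpha=(1+\rho_A)^{-2}$ and $\sigma=(1+\rho_S)^{-2}$. Apply Proposition~\ref{pro:adv} with the model of Lemma~\ref{lem:model1}. By (i), the resulting problem belongs to $\mathcal{C}$. Let $\bar t^{\,n}$ be the product of the entries removed in (ii). We pad these entries with ones so that there are exactly $n$ of them. Lemma~\ref{lem:phi} and $\varphi(t)\ge t$ give
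\[
d_T(\tau)\le\bar t^{\,n},\qquad d_Q(\tau)\ge\gamma\,\varphi(\bar t)^n .
\]
With $a=\rho_A^{m/n}$, property (iii) becomes
\[
\|\V{u}-\tilde{\V{u}}\|_A\ge\gamma\,(a/\bar t)^n,\qquad\|\V{p}-\tilde{\V{p}}\|_S\ge\gamma\,\varphi(\bar t)^n .
\]
If $\bar t\le a/R(a)$, the first error is at least $\gamma R(a)^n$. Otherwise the second one is, by \eqref{R-fix}. Letting $\gamma\to1$ proves the lower bounds in \eqref{main-1}. The upper bound is Proposition~\ref{pro:upper}. Finally, \eqref{main-2} follows from $E(m+1,m+1)\le E(m)\le E(m,m)$.
\end{proof}

By \eqref{main-2}, the least number of calls to $\hat A^{-1}$ that guarantees a relative error $\varepsilon$ is asymptotic to $\log(1/\varepsilon)/\log(1/\rho_*)$ as $\varepsilon\to0$. By \eqref{x-def},
\[
\frac{1}{\log(1/\rho_*)}\sim\frac12\sqrt{\kappa_A}\,\big(1+\sqrt{\kappa_S}\big)\qquad\text{as }\kappa_A\kappa_S\to\infty .
\]

The theorem also settles the worst-case value of inner iterations. A method of type $(jn,n)$ has a factor of at least $R(\rho_A^j)^{1/j}$ per call to $\hat A^{-1}$, however it distributes its calls and whatever inner solver or stopping rule it uses. For $j>1$, this exceeds $\rho_*$ by Lemma~\ref{lem:phi}. If outer steps are expensive as well, \eqref{main-1} gives the best possible return for each integer $j$, and inner Chebyshev iteration attains it.

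We turn to block diagonal preconditioning. Its defining restriction is that the arguments of $\hat A^{-1}$ and $\hat S^{-1}$ are both fixed before either answer is seen.

\begin{pro}
\label{pro:diag}
Suppose that a method uses the preconditioners only through $k\ge1$ applications of $\operatorname{diag}(\hat A^{-1},\hat S^{-1})$. Then its worst-case relative error on $\mathcal{C}$ is at least $R(\rho_A^2)^{\lceil k/2\rceil}$, and $R(\rho_A^2)^{1/2}>\rho_*$.
\end{pro}

\begin{proof}
Evaluate $\hat A^{-1}$ first in the odd-numbered applications and $\hat S^{-1}$ first in the even-numbered ones. The calls to $\hat S^{-1}$ then form at most $n=\lceil k/2\rceil$ outer steps, so the method is of type $(2n,n)$. Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:phi}.
\end{proof}

As $\varepsilon\to0$, such a method thus needs asymptotically at least $2\log\rho_*/\log R(\rho_A^2)>1$ times as many iterations in the worst case as the triangular method of Section~\ref{SEC:upper}. This ratio tends to $2$ as $\kappa_A\to1$, which recovers the factor discussed in \cite{HW}. It tends to $1+1/\kappa_A$ as $\kappa_S\to\infty$.

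In Proposition~\ref{pro:adv} the matrix $\mathcal{A}$ was ours to choose. For the usual solvers, it can be prescribed. We say that a method \emph{respects spans} if it obeys the following rules.
\begin{itemize}
\item The arguments of $A$ and $B$, and the output $\tilde{\V{u}}$, are linear combinations of answers of $\hat A^{-1}$.
\item The arguments of $B^T$ and $D$, and the output $\tilde{\V{p}}$, are linear combinations of answers of $\hat S^{-1}$.
\item The arguments of $\hat A^{-1}$ are linear combinations of $\V{f}$ and answers of $A$ and $B^T$. Those of $\hat S^{-1}$ are linear combinations of $\V{g}$ and answers of $B$ and $D$.
\end{itemize}
The coefficients are arbitrary and may depend on all entries of $\mathcal{A}$. Block preconditioned MINRES, GMRES, flexible GMRES, and inexact Uzawa methods, started from zero, are of this kind.

\begin{pro}
\label{pro:fixed}
Let $\mathcal{A}$ be any matrix as in \eqref{SPP} with $\dim\operatorname{Null}(D)\ge m+2$. For every method of type $(m,n)$ that respects spans, there are preconditioners satisfying \eqref{class} and a right-hand side for which the relative error is at least $R(\rho_A^{m/n})^n$.
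\end{pro}

\begin{proof}
Follow the proof of Proposition~\ref{pro:adv} with the model of Lemma~\ref{lem:model1}, but replace the maps $F_i$ as follows. Keep an isometry $\Phi$ from $W$ into $\operatorname{Null}(D)$, equipped with the inner product defined by $S$, and extend it whenever $W$ grows. Put $\Psi=A^{-1}B^T\Phi$. It is an isometry for the inner product defined by $A$, and $B\Psi=S\Phi$. A vector $h\in W$ represents the velocity $\Psi h$, the velocity residual $A\Psi h=B^T\Phi h$, the pressure $\Phi h$, and the pressure residual $S\Phi h$. Take $\V{f}=A\Psi(e_1+e_2)$ and $\V{g}=S\Phi e_1$. The solution is then $(\Psi e_1,\Phi e_2)$.

The products with $A$, $B$, $B^T$, and $D$ agree with the answers in that proof. Because the method respects spans, no free step occurs. Hence $\dim W\le m+2$, so that the extensions of $\Phi$ exist, and we can take $\gamma=1$. At the end, let $X_W$ be the compression of $X$ to $W$, and define $Y_W$ like $Y_p$ with $W$ in place of $\mathbb{H}_p$. In an orthonormal basis of $W$, set
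\[
\hat A^{-1}=A^{-1}+\Psi(X_W-I)\Psi^T,\qquad\hat S^{-1}=S^{-1}+\Phi(Y_W-I)\Phi^T .
\]
These matrices reproduce the answers, and the eigenvalues of $\hat A^{-1}A$ and $\hat S^{-1}S$ are those of $X_W$ and $Y_W$, together with $1$. The error is estimated as in Theorem~\ref{thm:main}.
\end{proof}

\section{Optimal solution of almost singular systems}
\label{SEC:outlier}

For $0<\delta<1$, let $\mathcal{C}_\delta$ be the class of problems that satisfy the first condition in \eqref{class} and
\[
\delta\sigma\hat S\le S\le\kappa_S\sigma\hat S,\qquad\text{at most one eigenvalue of $\hat S^{-1}S$ is less than $\sigma$.}
\]
The method knows $\delta$ but not the exceptional eigenvector. Let $m_\delta(\varepsilon)$ be the least number of calls to $\hat A^{-1}$ with which some method guarantees a relative error of at most $\varepsilon$ on $\mathcal{C}_\delta$. Put
\[
\rho_{AS}=\varphi(\rho_A)=\frac{\sqrt{\kappa_A\kappa_S}-1}{\sqrt{\kappa_A\kappa_S}+1}.
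\]

\begin{lem}
\label{lem:model2}
Let $0<\delta<1-\rho_S^2$ and $\omega=\delta/(1-\rho_S^2)$. There is a pressure model with $\delta(1-\rho_S)^2\le Y\le(1+\rho_S)^2$, with $\langle Yh,h\rangle\ge(1-\rho_S)^2\|h\|^2$ for $h\perp1$, and with
\[
d_T(\tau)=\prod_i\tau_i,\qquad d_Q(\tau)\ge\frac{\sqrt{1-\rho_S^2}}{1+\omega/\prod_i\varphi(\tau_i)} .
\]
\end{lem}

\begin{proof}
Write $\rho=\rho_S$, and let $P_0h=h(0)$. Take
\[
Y=(\zz-\rho)(\zz^*-\rho)+\delta P_0=(I-\rho\zz^*)(I-\rho\zz)-(1-\delta)P_0 .
\]
It is a convex combination, with weights $\delta$ and $1-\delta$, of $(I-\rho\zz^*)(I-\rho\zz)$ and the nonnegative operator $(\zz-\rho)(\zz^*-\rho)$. This and the second expression give the bounds for $Y$.

Let $\theta=\prod_ib_{-\tau_i}$ and $T_\tau=K_\theta$. Then (M1) holds, $d_T(\tau)=\prod_i\tau_i$, $\theta(\rho)=\prod_i\varphi(\tau_i)$, and $Q_\tau\subset K_{z\theta}$ by \eqref{K-facts}. For $h\in K_\theta$, the rational function $Yh$ equals $\delta h(0)$ at $\rho$ and $-(1-\rho^2-\delta)h(0)$ at $1/\rho$. Hence $Q_\tau$ is the kernel on $K_{z\theta}$ of the functional
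\[
\ell(g)=(1-\omega)\,g(\rho)+\omega\,g(1/\rho).
\]
Since $\ell(1)=1$, we obtain (M2) and $d_Q(\tau)=1/\|\ell\|$. By \eqref{eval}, $\|\ell\|\le(1+\omega/\theta(\rho))/\sqrt{1-\rho^2}$.

Appending $t$ to $\tau$ adds the orthonormal basis vector $z\theta\sqrt{1-t^2}/(1+tz)$ to $K_{z\theta}$. The value of $\ell$ on this vector is positive and continuous in $t$, and it tends to zero as $t\to1$. This proves (M3).
\end{proof}

\begin{thm}
\label{thm:outlier}
Fix $\kappa_A,\kappa_S>1$ and $0<\varepsilon<\sqrt{1-\rho_S^2}$. Then
\[
m_\delta(\varepsilon)=\frac{\log(1/\delta)}{\log(1/\rho_{AS})}+\mathcal{O}(1)\qquad\text{as }\delta\to0 .
\]
\end{thm}

\begin{proof}
All constants in this proof depend only on $\varepsilon$, $\kappa_A$, and $\kappa_S$.

\emph{Lower bound.} Take $\alpha=(1+\rho_A)^{-2}$ and $\sigma=(1-\rho_S)^2$. Apply Proposition~\ref{pro:adv} with the model of Lemma~\ref{lem:model2}, $n=m+1$, and $\gamma=\rho_A$. By (i) and the minimax characterization of eigenvalues, the problem belongs to $\mathcal{C}_\delta$. By (iii), $\prod_i\tau_i\ge\rho_A^{m+1}$. The entries removed in (ii), padded with ones to $m+1$ entries, therefore have a geometric mean of at least $\rho_A$. Lemma~\ref{lem:phi} gives $\prod_i\varphi(\tau_i)\ge\rho_A\,\rho_{AS}^{m+1}$, and so
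\[
\|\V{p}-\tilde{\V{p}}\|_S\ge\frac{\sqrt{1-\rho_S^2}}{1+\omega\,\rho_A^{-1}\rho_{AS}^{-m-1}} .
\]
An error of at most $\varepsilon$ thus requires $\rho_{AS}^{-m}\ge c/\delta$ with a constant $c>0$.

\emph{Upper bound.} Take $\alpha=\sigma=1$ and $\tn{(\V{u},\V{p})}=1$. Let $X_j$ be as in \eqref{Xj} with $\eta_j\le1/2$. Put
\[
\tilde S=D+BX_jB^T,\qquad S_1=D+B\hat A^{-1}B^T,
\]
and let $\V{p}^*$ solve $\tilde S\V{p}^*=BX_j\V{f}-\V{g}$. We have $S/2\le\tilde S\le2S$ and $S\le S_1\le\kappa_AS$. The identity $\tilde S(\V{p}^*-\V{p})=B(X_jA-I)\V{u}$ gives $\|\V{p}^*-\V{p}\|_S\le2\eta_j$. For any $\tilde{\V{p}}$, the velocity $\tilde{\V{u}}=X_j(\V{f}-B^T\tilde{\V{p}})$ has an error of at most $\eta_j+2\|\V{p}-\tilde{\V{p}}\|_S$. We fix $j$ large enough. It then suffices to approximate $\V{p}^*$ in the $\tilde S$-norm within a constant $\eta>0$. A product with $\tilde S$ costs $\mathcal{O}(1)$ calls to $\hat A^{-1}$, and a product with $S_1$ costs one.

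Let $k=\lceil\log(1/\delta)/\log(1/\rho_{AS})\rceil$. Let $\pi_k$ be the Chebyshev polynomial of degree $k$ for $[1,\kappa_A\kappa_S]$, with maximum modulus one there. The method has three stages.
\begin{enumerate}
\item Starting from zero, make $k_1$ Richardson steps for the system with $\tilde S$, using the preconditioner $\hat S^{-1}$. Denote the error by $\V{e}$ and the residual by $\V{r}=\tilde S\V{e}$.
\item Compute $\V{q}=\pi_k(\hat S^{-1}S_1)\hat S^{-1}\V{r}$.
\item Make $k_2$ further steps using $C=\hat S^{-1}+\V{q}\V{q}^T/(\V{q}^TS_1\V{q})$, or $C=\hat S^{-1}$ if $\V{q}=0$.
\end{enumerate}
We use the step length $1/(2\kappa_S+2)$. Since $C\le\hat S^{-1}+S_1^{-1}$, no step increases the error in the $\tilde S$-norm. The cost is $k+\mathcal{O}(k_1+k_2+1)$ calls. It remains to show that constants $k_1$ and $k_2$ suffice.

Let $\lambda$ be the smallest eigenvalue of $\hat S^{-1}S$. If $\lambda\ge1/(32\kappa_A)$, the first stage is enough. Assume $\lambda<1/(32\kappa_A)$. Let $(\tilde\lambda,\tilde{\V{q}})$ and $(\lambda_1,\V{q}_1)$ be the lowest eigenpairs of $\hat S^{-1}\tilde S$ and $\hat S^{-1}S_1$, with $\|\tilde{\V{q}}\|_{\tilde S}=\|\V{q}_1\|_{S_1}=1$. Then $\tilde\lambda\in[\lambda/2,2\lambda]$ and $\lambda_1\in[\lambda,\kappa_A\lambda]$. The other eigenvalues lie in $[1/2,2\kappa_S]$ and $[1,\kappa_A\kappa_S]$, respectively. Expanding $\V{q}_1$ in the eigenvectors of $\hat S^{-1}\tilde S$, we find
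\[
\frac1{\lambda_1}=\V{q}_1^T\hat S\V{q}_1\le\frac{(\V{q}_1^T\tilde S\tilde{\V{q}})^2}{\tilde\lambda}+4,
\qquad\text{hence}\qquad(\V{q}_1^T\tilde S\tilde{\V{q}})^2\ge\frac1{4\kappa_A}.
\]
By choosing the constant $k_1$ large, we can make the part of $\V{e}$ that is $\tilde S$-orthogonal to $\tilde{\V{q}}$ as small as we wish. Then either $\|\V{e}\|_{\tilde S}\le\eta$, and we are done, or $|\V{q}_1^T\V{r}|$ is bounded below by a positive constant. In the latter case, expanding $S_1^{-1}\V{r}$ in the eigenvectors of $\hat S^{-1}S_1$ gives
\[
\V{q}=\lambda_1\pi_k(\lambda_1)(\V{q}_1^T\V{r})\,\V{q}_1+\V{h},\qquad\V{h}^TS_1\V{q}_1=0,\qquad\|\V{h}\|_{S_1}=\mathcal{O}(1).
\]
The zeros of $\pi_k$ exceed $1$, so $t|\pi_k(t)|$ is log-concave on $[\delta,1/2]$, an interval that contains $\lambda_1$. Its value at $1/2$ is at least $1/2$. Its value at $\delta$ is at least $\frac12\delta\rho_{AS}^{-k}(1-\delta)^k\ge\frac12(1-\delta)^k$, and $k\delta=\mathcal{O}(1)$. The coefficient of $\V{q}_1$ is thus bounded away from zero.

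Consequently, every $\V{y}$ can be written as $t\V{q}+\V{y}'$, where $\V{y}'$ is $S_1$-orthogonal to $\V{q}_1$ and both terms have an $S_1$-norm of order $\mathcal{O}(\|\V{y}\|_{S_1})$. The Cauchy--Schwarz inequality gives
\[
\V{y}^TC^{-1}\V{y}\le\|t\V{q}\|_{S_1}^2+\|\V{y}'\|_{\hat S}^2\le\|t\V{q}\|_{S_1}^2+\|\V{y}'\|_{S_1}^2=\mathcal{O}(\|\V{y}\|_{\tilde S}^2).
\]
The eigenvalues of $C\tilde S$ are therefore bounded away from zero, and a constant $k_2$ suffices.
\end{proof}

The last stage is a form of deflation \cite{Nicolaides}. The standard treatment of an outlier multiplies the residual polynomial by a linear factor \cite{Campbell,HW}. With the triangular method, it leads to an estimated delay of $\log(1/\delta)/\log(1/\rho_*)$. Since $\rho_{AS}<\varphi(\rho_A/\rho_*)=\rho_*$, the optimal delay is smaller. The reason is that the exceptional eigenvector can be located without accurate solves with $A$.

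\section{Application to the weak Galerkin approximation of Stokes flow}
\label{SEC:WG}

Consider the lowest-order WG discretization of Stokes flow with viscosity $\mu$, on a connected quasi-uniform simplicial mesh with $N$ elements of a domain $\Omega\subset\R^d$. After the pressure is pinned and the velocity is rescaled as in \cite[Section 2]{HW}, the system has the form \eqref{SPP} with $D=\mu\operatorname{diag}(d_{11},0,\dots,0)$ and $d_{11}>0$. Let $M$ be the diagonal pressure mass matrix and $\V{1}$ the vector of ones. We use the following fact from \cite[Lemmas 2.2 and 2.3 and the proof of Lemma 3.1]{HW}: the null space of $M^{-1}BA^{-1}B^T$ is spanned by $\V{1}$, and the other eigenvalues lie in $[\beta^2,d]$. Here $\beta$, with $0<\beta^2<d$, is a lower bound for the discrete inf-sup constant that does not depend on the mesh size.

For $\hat S=M$, the Rayleigh quotient of $\V{1}$ shows that the smallest eigenvalue of $\hat S^{-1}S$ is at most $\mu d_{11}/|\Omega|$. Theorem~\ref{thm:outlier} shows that a logarithmic delay, as found in \cite{HW}, cannot be excluded for any deterministic method on the basis of such spectral information alone. For Stokes flow, however, the null vector is known. Put
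\begin{equation}
\label{Shat}
M_0=M-\frac{(M\V{1})(M\V{1})^T}{|\Omega|},\qquad\hat S=M_0+\frac1dD .
\end{equation}

\begin{pro}
\label{pro:WG}
Let $\hat A$ satisfy the first condition in \eqref{class}, and put $\kappa_S=d/\beta^2$.
\begin{itemize}
\item[(a)] The matrix $\hat S$ in \eqref{Shat} is SPD, and $\hat S^{-1}$ can be applied in $\mathcal{O}(N)$ operations. For all $\mu,d_{11}>0$, $m$ steps of the method of Section~\ref{SEC:upper} give a relative error of at most $12\kappa_A\kappa_S\,\rho_*^{m-1}$.
\item[(b)] Let $N\ge m+3$. For every method that respects spans and makes at most $m$ calls to $\hat A^{-1}$, there are a right-hand side and a pair of preconditioners with the same spectral bounds for which the relative error on this WG matrix is at least $\rho_*^{m+1}$.
\end{itemize}
\end{pro}

\begin{proof}
The quoted fact says that $\beta^2M_0\le BA^{-1}B^T\le dM_0$. Hence $\beta^2\hat S\le S\le d\hat S$. The null space of $M_0$ is spanned by $\V{1}$, and $\V{1}^TD\V{1}>0$, so $\hat S$ is SPD. Let $\V{i}$ be the first coordinate vector. The solution of $\hat S\V{q}=\V{r}$ is
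\[
\V{q}=\V{y}+\Big(\frac{d\;\V{1}^T\V{r}}{\mu d_{11}}-y_1\Big)\V{1},\qquad\V{y}=M^{-1}\big(\V{r}-(\V{1}^T\V{r})\,\V{i}\big).
\]
Now (a) follows from Proposition~\ref{pro:upper}. Part (b) is Proposition~\ref{pro:fixed} with $n=m+1$, because $\dim\operatorname{Null}(D)=N-1$ and $R(\rho_A^{m/(m+1)})\ge\rho_*$. The last inequality holds since $R$ is increasing by \eqref{R-fix}.
\end{proof}

Part (b) concerns the worst preconditioners with the given bounds. A particular pair may converge faster.

\section{Conclusions}
\label{SEC:conclusions}

For symmetric saddle point systems with two inexact block preconditioners, we have determined the best worst-case convergence factor of deterministic matrix-free methods. It is $\rho_*=R(\rho_A)$ per application of the leading block preconditioner, and a scaled block triangular preconditioner attains it (Theorem~\ref{thm:main}). Adaptivity, nonlinearity, and unlimited memory cannot improve this factor. A fixed number $j\ge2$ of inner iterations makes it worse, and so does block diagonal preconditioning. At a fixed, sufficiently small accuracy, one eigenvalue of relative size $\delta$ costs $\log(1/\delta)/\log(1/\rho_{AS})+\mathcal{O}(1)$ applications when its eigenvector is unknown (Theorem~\ref{thm:outlier}). For the pinned WG system, the known null vector removes this cost.

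Several questions remain open. Our construction responds to the method and does not cover randomized methods. We have not shown that the first bound in \eqref{main-1} is sharp when $m/n$ is not an integer, or that the bound in Proposition~\ref{pro:diag} is sharp. Theorem~\ref{thm:outlier} does not give the exact cost when $\varepsilon$ and $\delta$ tend to zero together.

\appendix

\section{Extension of a pair of linear maps}
\label{appendix}

The following lemma is a version of Witt's extension theorem for dual pairs.

\begin{lem}
\label{lem:witt}
Let $\mathbb{G}$ be a Euclidean space of dimension $N$. Let $F_1$ and $F_2$ be injective linear maps from subspaces $D_1,D_2\subset\R^N$ into $\mathbb{G}$, with $\langle F_1\V{x},F_2\V{x}'\rangle=\V{x}^T\V{x}'$ for $\V{x}\in D_1$ and $\V{x}'\in D_2$. Then there is an isomorphism $F:\R^N\to\mathbb{G}$ such that $F$ extends $F_1$ and $(F^*)^{-1}$ extends $F_2$.
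\end{lem}

\begin{proof}
Define maps from $\R^N$ and $\mathbb{G}$ to the dual space of $D_2$ by $(\pi\V{x})(\V{x}')=\V{x}^T\V{x}'$ and $(\pi'h)(\V{x}')=\langle h,F_2\V{x}'\rangle$. Both are surjective, so their null spaces have the same dimension. By assumption, $\pi'F_1=\pi$ on $D_1$. We need an isomorphism $F$ that extends $F_1$ and satisfies $\pi'F=\pi$.

The map $F_1$ takes $D_1\cap\operatorname{Null}(\pi)$ injectively into $\operatorname{Null}(\pi')$. Extend this restriction to an isomorphism between the two null spaces. Next choose a complement $C$ of $D_1\cap\operatorname{Null}(\pi)$ in $D_1$, and enlarge it to a complement $C'$ of $\operatorname{Null}(\pi)$ in $\R^N$. Since $\pi'$ is surjective, $F_1$ can be extended from $C$ to $C'$ so that $\pi'F=\pi$ there. This defines $F$ on $\R^N$. If $F\V{x}=0$, then $\pi\V{x}=0$ and hence $\V{x}=0$.
\end{proof}

\end{document}
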